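# One-Peer Graphs Average Exactly over Every Window of log₂ n + O(1) Rounds for Any Network Size

Claude

*Autonomous unpublished manuscript*

## Abstract

When the number $n$ of nodes is a power of 2, any $\log_2 n$ consecutive one-peer exponential graphs compute the exact global average. Every gradient is then shared exactly after the shortest possible delay, whichever iteration produced it. For other $n$, known one-peer sequences are guaranteed to be exact only when run from their first round, and repeating such a sequence doubles the guaranteed delay.

This paper removes the restriction on $n$ at the cost of an additive constant. For every $n$ we construct a periodic sequence of symmetric, doubly stochastic one-peer matrices in which **any** $\lceil\log_2 n\rceil+44$ consecutive matrices multiply to the exact averaging matrix. Some loss is unavoidable: a one-peer sequence that is exact over every $\lceil\log_2 n\rceil$ rounds exists only when $n$ is a power of 2. We also determine, up to an additive constant, the shortest period that averages exactly after a prescribed number of repetitions. In particular, 36 fixed matchings suffice for exact averaging in $O(\log n)$ rounds. Over our sequence, decentralized momentum SGD has $O(n^3)$ transient iterations on homogeneous data for every $n$.

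## 1 Introduction

Decentralized SGD replaces the global average of parallel SGD by an exchange with a few neighbors. The cheapest choice is a **one-peer** topology, in which a node sends one vector and receives one vector per iteration. Information can then at most double its reach in each round, so exact averaging takes at least $\tau=\lceil\log_2 n\rceil$ rounds.

Ying et al. [1] proved that the one-peer exponential graph of [2] meets this limit when $n$ is a power of 2, and that it does so **from every starting round**. The second point matters because training injects new gradients at every iteration. We call the number of rounds needed from the worst starting round the **window** of a sequence. The authors of [1] observed that a power of 2 seems to be necessary for their result. They also asked for symmetric time-varying graphs that perform equally well.

Later work obtained exact averaging for arbitrary $n$ from one designated starting round [4, 6, 7]. Repeating an exact sequence of length $T$ guarantees a window of $2T-1$, since an input that misses the start must wait for the next one. This argument cannot give less than $2\tau-1$, however short the sequence is. To approach $\tau$, almost every round must make full progress on inputs of all ages at once.

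**Table 1.** Windows of sequences of doubly stochastic matrices, with $\tau=\lceil\log_2 n\rceil$.

| Topology | Size $n$ | Peers per round | Symmetric | Window |
|---|---|---|---|---|
| One-peer exponential [1] | power of 2 | 1 | no | $\tau$ |
| One-peer hypercube [3] | power of 2 | 1 | yes | $\tau$ |
| Hyper-cuboid [5] | any | up to $n-1$ | yes | number of prime factors |
| Base-2, repeated [4] | any | 1 | yes | $\le 4\log_2 n+3$ |
| **Theorem 1** | **any** | **1** | **yes** | $\le\tau+44$ |
| **Proposition 1** | not a power of 2 | 1 | either | $\ge\tau+1$ |

Our results are as follows.

- We prove that window $\tau$ is possible only when $n$ is a power of 2. This confirms the observation of [1] for all one-peer graphs and all weights.
- For every $n$ we construct a symmetric one-peer sequence with window $\tau+44$. The optimal window is therefore $\log_2 n+O(1)$ at every network size.
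- For every $n$ and $r$ we construct at most $\lceil\tau/r\rceil+35$ weighted matchings that average exactly when repeated $r$ times. At least $\lceil\tau/r\rceil$ are necessary.
- We show that a near-optimal window forces order-optimal variance reduction over all shorter time spans. This removes a factor $\log^2 n$ from the homogeneous transient bound of [1] and extends the bound to all $n$.

## 2 Revisit Exact Averaging and Related Works

**Weight matrices.** Throughout, $n\ge2$ and $J=\frac1n\mathbf 1\mathbf 1^T$. A *one-peer matrix* is a nonnegative doubly stochastic matrix with at most one nonzero off-diagonal entry in each row and column. A symmetric one-peer matrix is called a *matching*. It acts on disjoint pairs of nodes, each with its own weight $w\in[0,1]$, by
$$(x_i,x_j)\leftarrow\big((1-w)x_i+wx_j,\; wx_i+(1-w)x_j\big).$$
To *average* a pair is to use $w=1/2$. A *round* applies one matrix.

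**Window.** A sequence $W^{(0)},W^{(1)},\dots$ has *window* $\ell$ if
$$W^{(k+\ell-1)}\cdots W^{(k+1)}W^{(k)}=J\qquad\text{for every }k\ge0.$$
A doubly stochastic matrix equals $J$ exactly when it maps every vector to a constant vector. A product of $t$ one-peer matrices has at most $2^t$ nonzero entries in each row and column, so $\ell\ge\tau$.

**Decentralized momentum SGD (DmSGD).** The nodes minimize $f=\frac1n\sum_i f_i$. We use the form of the method of [11] that was analyzed in [1]:
$$\mathbf u^{(k+1)}=W^{(k)}\big(\beta\mathbf u^{(k)}+\mathbf g^{(k)}\big),\qquad \mathbf x^{(k+1)}=W^{(k)}\big(\mathbf x^{(k)}-\gamma\mathbf u^{(k)}\big).\tag{1}$$
Row $i$ of $\mathbf x^{(k)}$ is the model $x_i^{(k)}$, and row $i$ of $\mathbf g^{(k)}$ is a stochastic gradient of $f_i$ at that model. We take $\beta\in[0,1)$, $\mathbf u^{(0)}=0$, and a common initial model $x^{(0)}$.

**Assumptions.** These are used only in Section 5.

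- **A.1** [Smoothness] Each $f_i$ is $L$-smooth, and $\Delta=f(x^{(0)})-\inf f<\infty$.
- **A.2** [Gradient noise] Given the past, the stochastic gradients are independent across nodes and unbiased, with variance at most $\sigma^2$.
- **A.3** [Data heterogeneity] $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$ for all $x$.

**Transient iterations.** This is the number $K$ of iterations after which the term $1/\sqrt{nK}$ dominates the convergence bound. Only its dependence on $n$ is reported.

### 2.1 Related Works

**Exactness from every starting round.** The one-peer hypercube [3] and de Bruijn graphs [9] have this property at special sizes. Hyper-cuboids [5] have it for all $n$, but their degree is the largest prime factor of $n$ minus one. Shi et al. [3] showed that pairwise averaging with weight $1/2$ can be exact only when $n$ is a power of 2. Proposition 1 reduces general weights to this arithmetic obstruction.

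**Exactness from one starting round.** The closest result is the Base-2 graph of Takezawa et al. [4], which uses at most $2\log_2 n+2$ matchings. Jiang et al. [6] give related factorizations of $J$. The method of Ding et al. [7] needs only $\tau$ rounds, but it keeps a second state vector at each node and its mixing matrices are not doubly stochastic.

Janzer, Johnson and Leader [8] count pair operations instead of rounds, and show that $\frac12n\log_2 n+2n$ suffice. Their Lemma 3.2 merges two constant sets by a sequential chain of exchanges. Our Lemma 2 merges sets of comparable size in four rounds, and it also controls inputs that are only partly averaged.

**Noise and topology.** Randomized one-peer graphs have an $n$-independent consensus rate in expectation [10], without exact averaging. The idea of measuring the effect of gradient noise by variance reduction, instead of the spectral gap, appears in [12, 13]. We use it in Section 5.

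**Note.** As in [1], any two nodes may be paired. The results are theoretical and the constants are not optimized. The bound $\tau+44$ is below the Base-2 bound in Table 1 once $n\ge2^{14}$.

## 3 The Shortest Window Requires a Power of Two

For $n=2^\tau$, Lemma 1 of [1] gives window $\tau$. Lemma 3 of [1] shows that exactness also survives when matrices are repeated. Each property characterizes the powers of 2.

**Proposition 1 (Necessity of a power of 2).** Each of the following holds if and only if $n$ is a power of 2.

1. Some sequence of one-peer matrices has window $\tau$.
2. There are one-peer matrices $W_1,\dots,W_T$ with $W_T^{k_T}\cdots W_1^{k_1}=J$ for all $k_1,\dots,k_T\ge1$.

(Proof is in Appendix A.)

**Remark 1.** The proposition allows directed graphs and unequal weights. No reweighting or rewiring of the exponential graph restores window $\tau$ at other sizes.

## 4 One-Peer Graphs Achieve a Near-Optimal Window at Every Size

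**Theorem 1 (Exact averaging over every window).** For every $n\ge2$ there is a periodic sequence of matchings, with rational weights and period at most $\tau+16$, such that
$$W^{(k+\tau+43)}\cdots W^{(k+1)}W^{(k)}=\frac1n\mathbf 1\mathbf 1^T\qquad\text{for every }k\ge0.$$

**Remark 2.** Consider $\mathbf x^{(k+1)}=W^{(k)}(\mathbf x^{(k)}+\mathbf g^{(k)})$ with an arbitrary stream of inputs $\mathbf g^{(k)}$. Each input contributes exactly its global average to every node from $\tau+44$ rounds after its arrival. A node stores one vector and sends one vector per round. No one-peer protocol has delay below $\tau$, even with unlimited memory and message size.

**Remark 3.** All self-weights can be made at least $1/2$, at the price of a longer period. A pair with weight $w>1/2$ is a pair with weight $1-w$ followed by a swap. Write $W^{(k)}=\Pi_kV_k$ accordingly, where $\Pi_k$ is a permutation, and set $S_0=I$, $S_{k+1}=\Pi_kS_k$. The matchings $S_k^{-1}V_kS_k=S_{k+1}^{-1}W^{(k)}S_k$ have the same window, because their products telescope and $J$ is invariant under permutations.

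**Measuring partial progress.** A *list* is an ordered set of nodes, with positions $0,\dots,N-1$. An *aligned block* of length $2^a$ is an interval of positions $[j2^a,(j+1)2^a)$ contained in the list. For an integer $a\ge1$, a list holding values $x_0,\dots,x_{N-1}$ is **$a$-flat** if
$$x_{i-1}\ne x_i\quad\Longrightarrow\quad 2^a\mid i\ \text{ and }\ i\le N-2^a .$$
Equivalently, it is constant on each aligned block of length $2^a$ and on its last $\min(N,2^a)$ positions. Every list is $a$-flat for $a\le0$. Two facts are immediate.

- **(F1)** An $a$-flat list is $(a-1)$-flat, and it is constant if $N\le2^a$.
- **(F2)** A concatenation of $a$-flat lists is $a$-flat if the last has length at least $2^a$ and all the others have lengths divisible by $2^a$.

**Constant-time operations.** All rounds in the rest of this section are matchings.

**Lemma 1 (Small sets).** Any $z\le8$ nodes can be averaged exactly in five rounds. Three rounds suffice if $z\le4$ or $z=8$. (Proof is in Appendix B.1.)

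**Lemma 2 (Merge and split).** Let $p,q$ be positive integers with $1/3\le p/q\le3$. The nodes of two lists $A,B$ of lengths $p,q$ can be arranged in one list $D$ so that four rounds have the following properties. The arrangement and the rounds depend only on $p$ and $q$.

- **Merge.** If $A$ and $B$ are $a$-flat before the four rounds, then $D$ is $(a-3)$-flat after them.
- **Split.** After the four rounds are run in reverse order on arbitrary values, $A$ and $B$ both have the same mean as $D$. If $D$ was $a$-flat, then $A$ and $B$ are $(a-4)$-flat.

(Proof is in Appendix B.2.)

**The schedule.** Let $n\ge12$, and choose $m\ge1$ with $6\cdot2^m\le n<12\cdot2^m$. Then $m\le\tau-3$. Put $h_i=2^{m-i}$ and
$$c_0=2h_0+(n\bmod h_0),\qquad c_i=h_i+(n\bmod h_i)\quad(1\le i\le m).$$
The *node list* is $(0,\dots,n-1)$. One period has $T=m+19$ rounds. Operations for different $i$ run concurrently on disjoint nodes, and nodes not mentioned are idle.

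1. **Rounds $1$ to $4$.** Split the node list into $R_0$, of length $4h_0$, and $X_0$.
2. **Round $4+i$, for $1\le i\le m$.** Average the two halves of $R_{i-1}$ position by position. Call the halves $X_i$ and $R_i$. Each has length $4h_i$.
3. **Rounds $5+i$ to $8+i$, for $0\le i\le m$.** Split $X_i$ into a *carry* $C_i$ of length $c_i$ and a remainder $A_i$. If $A_0$ is empty, set $C_0=X_0$.
4. **Rounds $9+i$ to $12+i$, for $1\le i\le m$.** Merge $C_{i-1}$ and $A_i$ into $Z_i$. Set $Z_0=A_0$.
5. **Rounds $13+i$ to $17+i$, for $0\le i\le m$.** Cut $Z_i$ into *segments* of length $h_i$. For each offset, average the nodes at that offset in all segments exactly, using Lemma 1.
6. **Round $17+j$, for $1\le j\le m$.** In every $Z_i$ with $i<j$, average the pairs of positions that differ only in the bit of value $h_j$. Separately, average the four nodes of $R_m$ exactly in rounds $m+5$ and $m+6$.
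7. **Rounds $m+18$ and $m+19$.** Permute the values so that the node list holds those of $(Z_0,\dots,Z_m,R_m,C_m)$, in this order.

Appendix B.3 checks that all steps are well defined.

The carries absorb the binary digits of $n$. The list $X_i$ gives away its own carry *before* it receives the previous one. The transfers therefore do not wait for one another, and their constant costs do not add up over the $m$ scales.

A window generally contains the end of one period and the beginning of the next. The next two lemmas show that the progress made in these two parts adds up.

**Lemma 3 (End of a period).** Let $0\le t<T$. Started from arbitrary values, the last $t$ rounds of a period leave the node list $(t-19)$-flat. (Proof is in Appendix B.4.)

**Lemma 4 (Beginning of a period).** A full period averages exactly. If the node list is $a$-flat at the start of a period, with $0\le a\le m$, then all values are equal after $\min\{T,\,m-a+28\}$ rounds. (Proof is in Appendix B.5.)

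**Proof of Theorem 1.** If $n<12$, average two nearly equal halves by Lemma 1 and merge them. Constant lists are $a$-flat for every $a$, so the result is constant. Repeating these 9 rounds gives window 17.

Let $n\ge12$, and start $t<T$ rounds before the beginning of a period. If $t\le19$, all values are equal after $t+T\le m+38$ rounds. Otherwise, Lemmas 3 and 4 with $a=t-19$ show that they are equal after
$$t+m-(t-19)+28=m+47\le\tau+44$$
rounds. $\blacksquare$

**Shorter periods.** The period bounds the number of distinct peers that a node ever contacts. A variant of the schedule stops after fewer scales and passes its progress on to the next period.

**Theorem 2 (Period versus repetitions).** For all $n\ge2$ and $r\ge1$ there are $T\le\lceil\tau/r\rceil+35$ matchings such that $(W_T\cdots W_1)^r=J$. (Proof is in Appendix C.)

**Remark 4.** Any such one-peer matrices satisfy $rT\ge\tau$, so the bound is optimal up to the additive constant for every $r$. Taking $r=\tau$ gives exact averaging in $36\tau$ rounds on a fixed network of maximum degree 36. Taking $r=\lceil\varepsilon\tau\rceil$ with $0<\varepsilon\le1$ gives degree $O(1/\varepsilon)$ and window $(r+1)T\le(1+36\varepsilon)\tau+O(1/\varepsilon)$.

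## 5 DmSGD with Near-Optimal Windows

The additive form of Theorem 1 also constrains what happens long before exactness is reached.

**Proposition 2 (Spreading).** If a one-peer sequence has window $\ell$, then every entry of a product of $t\le\ell$ consecutive matrices is at most $2^{\ell-t}/n$. For the sequence of Theorem 1, this is at most $2^{45-t}$. (Proof is in Appendix D.1.)

**Remark 5.** The squared norm of a row of such a product is the factor by which the variance of independent noise is multiplied at that node. It is at most the largest entry of the row, and it is at least $2^{-t}$ for any one-peer sequence. Thus Theorem 1 gives the optimal order $2^{-t}$ at every node, from every starting round, and for every $t\le\ell$.

**Theorem 3 (Convergence).** Run (1) with the sequence of Theorem 1 under A.1–A.3. Put
$$\ell=\tau+44,\qquad \eta=\frac{\gamma}{1-\beta},\qquad H=\ell+\frac1{1-\beta},\qquad V=46+\frac1{n(1-\beta)}.$$
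If $0<\eta\le1/(4LH)$, the average model $\bar x^{(k)}$ satisfies
$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(\bar x^{(k)})\|^2\le\frac{8\Delta}{\eta K}+\frac{4\eta L\sigma^2}{n}+32\eta^2L^2\big(V\sigma^2+\ell^2\zeta^2\big).$$
(Proof is in Appendix D.2.)

With $\eta=\min\{\sqrt{n/K},1/(4LH)\}$ and fixed $L,\Delta,\beta$, the bound is
$$O\Big(\frac{1+\sigma^2}{\sqrt{nK}}+\frac{n\sigma^2}{K}+\frac{n\zeta^2\log^2n}{K}+\frac{\log n}{K}\Big).$$
The transient iteration complexity is $O(n^3)$ for homogeneous data and $O(n^3\log^4n)$ for heterogeneous data.

**Remark 6.** The one-peer bounds in [1] are $O(n^3\log^2n)$ and $O(n^3\log^4n)$, and they require $n$ to be a power of 2. The order $n^3$ is also available from randomized graphs [10]. Here it is obtained from a deterministic sequence that averages exactly.

## 6 Conclusion and Future Works

The optimal one-peer window is $\log_2n$ when $n$ is a power of 2. Otherwise it lies between $\lceil\log_2n\rceil+1$ and $\lceil\log_2n\rceil+44$. The upper bound uses symmetric matrices and no auxiliary state.

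We have not determined the best additive constant, which would decide how useful the construction is on small clusters. It also remains open whether, for $n$ not a power of 2, a family of one-peer matrices can average exactly in every order when each matrix is used once.

## Appendix A. Proof of Proposition 1

For $n=2^\tau$, the matchings that average along the coordinates of the hypercube are commuting projections with product $J$. They have both properties.

For the converse, we first describe one-peer matrices. The off-diagonal entries in row $i$ and column $i$ both equal $1-W_{ii}$. Hence the arcs form disjoint directed cycles, with a constant weight along each. So $W$ is a direct sum of $1\times1$ identity blocks and blocks $(1-w)I+w\Pi$, where $\Pi$ is a cyclic permutation and $0<w\le1$.

Such a block is normal, and its eigenvalues lie on the circle $|z-(1-w)|=w$. Circles for different $w$ meet only at $z=1$. Only the circle for $w=1/2$ contains $0$.

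**Part 1.** Suppose the window is $\tau$, and let $k\ge\tau-1$. Let $\Phi$ be the product of the $\tau-1$ matrices preceding $W^{(k)}$. Then $W^{(k)}(\Phi-J)=0$. If a block of $W^{(k)}$ were invertible, the corresponding rows of $\Phi$ would equal those of $J$. They would have $n>2^{\tau-1}$ nonzero entries, which is impossible.

So every block is singular, and all entries of $W^{(k)}$ lie in $\{0,1/2\}$. A product of $\tau$ such matrices equals $J$. Hence $1/n$ is an integer multiple of $2^{-\tau}$, and $n$ is a power of 2.

**Part 2.** By interpolation, choose a polynomial $p_i$ with the following values. It fixes $0$, $1$ and all eigenvalues of the blocks of $W_i$ with $w=1/2$. It maps every other eigenvalue of $W_i$ to $1$.

Then $p_i(W_i)$ keeps the blocks with $w=1/2$ and replaces the others by identities, so its entries lie in $\{0,1/2,1\}$. Each $p_i$ has no constant term, and its coefficients sum to 1. Expanding the product gives $p_T(W_T)\cdots p_1(W_1)=J$. Hence $n$ divides $2^T$. $\blacksquare$

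## Appendix B. Lemmas for Theorem 1

### B.1 Small sets

Two constant sets of equal size become one constant set in one round.

Constant sets of sizes $s+1$ and $s$ need two rounds. Matchings commute with affine changes of the values, so we may assume that the sets hold $s$ and $-(s+1)$, respectively. Form $s$ pairs across the sets, and give pair $j$ the weight $(s-j+1)/(2s+1)$. Its values become $(j-1,-j)$. Together with the unpaired node, the values are now $-s,\dots,s$. In the second round, average opposite values.

The decompositions $2=1+1$, $3=2+1$, $4=2+2$, $5=3+2$, $6=3+3$, $7=4+3$ and $8=4+4$ give $1,3,2,5,4,5$ and $3$ rounds. This proves Lemma 1. $\blacksquare$

### B.2 Merge and split

Let $N=p+q$ and $\theta=p/N\in[1/4,3/4]$. If $N\le4$, average all nodes by Lemma 1. Assume $N\ge5$.

**Group sizes.** Choose $N_0\in\{1,2,3,4\}$ congruent to $N$ modulo 4, and write $(N-N_0)/4$ in base 2 with digits 1 and 2. This gives
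$$N=N_0+N_1+\dots+N_\kappa,\qquad N_1=4,\qquad N_{k+1}\in\{N_k,2N_k\}\quad(k\ge1),$$
where no value occurs more than twice among $N_1,\dots,N_\kappa$. Put $s_k=N_0+\dots+N_k$. For $k\ge1$,
$$N_k\mid N-s_{k-1},\qquad N_k-3\le s_{k-1}<3N_k.\tag{2}$$
If $k\ge1$ is the first index at which the value $N_k$ occurs, then also $s_{k-1}<2N_k$.

**Groups.** For $1\le k\le\kappa$, let $\alpha_{k-1}$ be an integer nearest to $\theta s_{k-1}$ among those congruent to $p$ modulo $N_k/4$. Set $\alpha_\kappa=p$ and $e_k=\alpha_k-\theta s_k$. Then $0\le\alpha_0\le N_0$ and $e_\kappa=0$. For $k\ge1$ we have $|e_{k-1}|\le N_k/8$ and $|e_k|\le N_k/4$. The number
$$\nu_k=\frac{\alpha_k-\alpha_{k-1}}{N_k/4}=4\theta+\frac{4e_k}{N_k}-\frac{4e_{k-1}}{N_k}\tag{3}$$
is an integer in $[-1/2,9/2]$, so $0\le\nu_k\le4$.

Form groups $G_0,G_1,\dots,G_\kappa$ by taking nodes from the ends of $A$ and $B$, moving backwards. The group $G_0$ takes $\alpha_0$ nodes of $A$ and $N_0-\alpha_0$ nodes of $B$. For $k\ge1$, the group $G_k$ takes four intervals of length $N_k/4$, called *quarters*. Of these, $\nu_k$ come from $A$ and $4-\nu_k$ from $B$.

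Both $p-\alpha_{k-1}$ and $q-(s_{k-1}-\alpha_{k-1})$ are multiples of $N_k/4$. So each quarter is an aligned block of its original list.

Let $D=(G_\kappa,\dots,G_1,G_0)$, listing each $G_k$ with $k\ge1$ quarter by quarter. By (2), each such $G_k$ is an aligned block of $D$. Cut it into four or eight aligned *pieces* of length $\lambda_k=\max\{1,N_k/8\}$. Note that $|e_{k-1}|\le\lambda_k\le N_k/4$, and $\lambda_k\le\lambda_{k+1}\le N_k/4$ when $k<\kappa$.

**Round 1.** For each $k\ge1$ with $e_{k-1}>0$, choose an aligned block of length $\lambda_k$ in $G_{k-1}\cap A$ and another in $G_k\cap B$. Pair them position by position with weight $|e_{k-1}|/\lambda_k$. If $e_{k-1}<0$, do the same with $A$ and $B$ interchanged.

These blocks can be chosen disjoint. For $k\ge1$, the group $G_k$ needs one quarter from $A$ if $e_k>0$, and one if $e_{k-1}<0$. By (3), either condition implies $\nu_k>0$, and both together imply $\nu_k>1$. The argument for $B$ is symmetric. The group $G_0$ needs at most one node, since $\lambda_1=1$. That node exists because $e_0>0$ implies $\alpha_0>0$, and $e_0<0$ implies $\alpha_0<N_0$.

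**Rounds 2–4.** Average $G_0$ exactly. In every other group, for each offset, average the nodes at that offset in all pieces exactly. Lemma 1 does both in three rounds.

**Means.** Let $Q$ be the product of the four rounds, and apply it to the indicator $\mathbf 1_A$. After round 1, the sum over $G_0\cup\dots\cup G_k$ is $\alpha_k-e_k=\theta s_k$ for every $k$. So every group has mean $\theta$. Every piece is constant, so rounds 2–4 make every group constant. Thus
$$Q\mathbf 1_A=\theta\mathbf 1,\qquad Q\mathbf 1_B=(1-\theta)\mathbf 1.\tag{4}$$
The rounds in reverse order have product $Q^T$. By (4), $\frac1p\mathbf 1_A^TQ^Tx=\frac1N\mathbf 1^Tx$ for every $x$, and likewise for $B$. This is the claim about means.

**Flatness after a merge.** We may assume $b=a-3\ge1$. Round 1 pairs aligned blocks position by position. Afterwards, each $G_j$ with $j\ge1$ is constant on aligned blocks of length $\min\{\lambda_j,2^a\}$. After round 4 it is therefore constant if $\lambda_j\le2^a$, and constant on aligned blocks of length $2^a$ otherwise.

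Let $k\ge1$ be the first index with $N_k\ge2^b$. If there is none, then $N<4N_\kappa<2^a$. In that case $A$ and $B$ are constant, and (4) applies.

Otherwise $s_{k+1}\le2^a$, where $s_{\kappa+1}$ means $N$. Indeed, $s_{k+1}<5\cdot2^b$ if $b\ge2$, and $s_2\le16$ if $b=1$. The outputs on $G_0,\dots,G_k$ depend only on the inputs on $G_0,\dots,G_{k+1}$, which lie in the constant tails of $A$ and $B$. By (4), these outputs are all equal.

So $D$ has a constant tail of length $s_k\ge2^b$. It is preceded by $b$-flat groups whose lengths are divisible by $2^b$. By (F2), $D$ is $b$-flat.

**Flatness after a split.** We may assume $b=a-4\ge1$. Let $k$ be the first index with $N_k=2^{a-1}$. If there is none, then $N<4N_\kappa\le2^a$ and $D$ is constant.

Otherwise $s_{k-1}<2^a$, so the constant tail of $D$ reaches into $G_k$. The group $G_k$ is itself constant, being an aligned block of length $2^{a-1}$. Hence $G_0,\dots,G_k$ initially hold one value, and $G_0,\dots,G_{k-1}$ still hold it after the split.

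For $j\ge k$ we have $\lambda_j\ge2^b$. Every operation that touches $G_j$ combines aligned blocks of length at least $2^b$ position by position. So $G_j$ remains constant on aligned blocks of length $2^b$.

The part of $A$ in $G_0,\dots,G_{k-1}$ is a constant tail. By (2), its length is
$$\alpha_{k-1}\ge\frac{N_k-3}{4}-\frac{N_k}{8}=2^b-\frac34,$$
hence at least $2^b$. By (F2), $A$ is $b$-flat. The same argument applies to $B$. This proves Lemma 2. $\blacksquare$

### B.3 The schedule is well defined

The lengths in each use of Lemma 2 are as follows. All ratios lie in $[1/3,3]$.

| Operation | First length | Second length |
|---|---|---|
| Step 1 | $4h_0$ | in $[2h_0,8h_0)$ |
| Step 3, $i=0$, $A_0$ nonempty | in $\{h_0,2h_0,\dots,5h_0\}$ | $c_0\in[2h_0,3h_0)$ |
| Step 3, $i\ge1$ | in $(2h_i,3h_i]$ | $c_i\in[h_i,2h_i)$ |
| Step 4 | in $(2h_i,3h_i]$ | $c_{i-1}\in[2h_i,6h_i)$ |

The length of $Z_0$ is $(\lfloor n/h_0\rfloor-6)h_0$. For $i\ge1$, the length of $Z_i$ is $c_{i-1}+4h_i-c_i<9h_i$. It is a multiple of $h_i$, because $c_{i-1}\equiv c_i\equiv n\pmod{h_i}$. So Step 5 involves at most eight segments.

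The nodes outside $Z_0,\dots,Z_i$ are exactly those of $R_i\cup C_i$. The list $C_m$ is a single node. Step 7 takes two rounds because every permutation is a product of two involutions, and an involution is a matching with weights 1.

We use the following observation repeatedly.

**(M)** A split, or a round of Step 2, gives both output lists the mean of the input list. A merge of two lists with equal means gives a list with that mean. Steps 5 and 6 together replace the values of $Z_i$ by their mean.

### B.4 End of a period

There is nothing to prove for $t\le19$. Otherwise put $s=m+19-t$, so $1\le s\le m-1$. The rounds executed are $s+1,\dots,T$. They include all rounds from $4+s$ onwards.

Let $\mu$ be the mean of $R_{s-1}$ just before round $4+s$. By (M), the lists $R_i,X_i,A_i,C_i$ with $i\ge s$ have mean $\mu$ when they are formed. So do the lists $Z_i$ with $i>s$. After Step 6, the tail $(Z_{s+1},\dots,Z_m,R_m,C_m)$ is constant with value $\mu$. Its length is at least $4h_s$.

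For $i\le s$, rounds $18+s,\dots,17+m$ average $Z_i$ over the bits of values $h_{s+1},\dots,h_m$. Whatever $Z_i$ held before, it becomes constant on aligned blocks of length $h_s$. Its length is divisible by $h_s$.

By (F2), the final list is $(m-s)$-flat, and $m-s=t-19$. This proves Lemma 3. $\blacksquare$

### B.5 Beginning of a period

By (M), every list formed during the period has the global mean. All values therefore equal that mean after round $m+17$. This proves the first claim, and the second for $a\le11$.

Let $a>11$ and put $j=m-a+11$, so that $h_j=2^{a-11}$. After Step 1, the lists $R_0$ and $X_0$ are $(a-4)$-flat. The length of $R_{i-1}$ is a power of 2, so its halves and their position-wise average inherit its flatness. Thus all $R_i$ and $X_i$ are $(a-4)$-flat when formed. By Lemma 2, all $A_i$ and $C_i$ are $(a-8)$-flat, and all $Z_i$ are $(a-11)$-flat.

For $i\le j$, the list $Z_i$ is constant on aligned blocks of length $h_j$. Step 5 and the rounds of Step 6 up to round $17+j$ preserve this. They also make $Z_i$ periodic with period $h_j$. So $Z_i$ is then constant, and it holds the global mean.

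The lists $R_j$ and $X_j$ have length $4h_j\le2^{a-4}$. By (F1), they already hold the global mean after round $4+j$. All later operations on $R_j\cup C_j$ before Step 7 combine only nodes with this value.

Hence all nodes agree after round $17+j=m-a+28$. This proves Lemma 4. $\blacksquare$

## Appendix C. Proof of Theorem 2

Put $P=\lceil\tau/r\rceil+8$. If $n<12$ or $P>m$, one period from Section 4 is already exact and short enough. Assume $P\le m$, and let $M=m+2$.

### C.1 The shortened schedule

Keep Step 1. Write the positions of $R_0$ as bit strings $(v_1,\dots,v_M)$, with $v_1$ most significant. For $1\le i\le P$ define
$$\pi(i)=\begin{cases}P+i,&P+i\le M,\\ P+i-M,&P+i>M.\end{cases}$$
The map $\pi$ is injective, and either $\pi(i)>P$ or $\pi(i)<i$. Make the following changes.

- **Step 2, for $1\le i\le P$.** In round $4+i$, average $R_{i-1}$ over the bit $v_i$. Let $R_i$ be its half with $v_{\pi(i)}=1$, and $X_i$ its other half. Order both lexicographically by their free bits, taken in the order $v_{i+1},\dots,v_M,v_1,\dots,v_i$.
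- **Steps 3–5.** Perform them only for $i\le P$.
- **Step 6.** Perform the rounds with $j\le\min\{P+8,m\}$ on $Z_0,\dots,Z_P$. Then reorder each segment by moving the bits just averaged to the least significant places.
- **Step 7.** In rounds $P+26$ and $P+27$, move the values of $(Z_0,\dots,Z_P,R_P,C_P)$ to the node list.

The new Step 2 is well defined because none of $\pi(1),\dots,\pi(i)$ lies in $\{i,\dots,P\}$. All list lengths are as before. The period is $P+27=\lceil\tau/r\rceil+35$.

### C.2 Progress per period

**Lemma 5.** If the node list is $a$-flat at the start of a shortened period, with $a\ge0$, then it is $(a+P-8)$-flat at the end.

**Proof.** Let $a'$ be $a-4$ truncated to the interval $[0,M]$. Put $k=M-a'$ and $b=a'+P$. After Step 1, the lists $R_0$ and $X_0$ are $a'$-flat. The values on $R_0$ are thus a function $y$ of $v_1,\dots,v_k$.

*Flatness of each list.* After round $4+i$, the lists $X_i$ and $R_i$ hold restrictions of the average of $y$ over $v_1,\dots,v_i$. This function depends only on $v_{i+1},\dots,v_k$. The free bits among these come first in the order of the list.

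If $k\ge P+i$, there are $k-2i$ such free bits. Otherwise all of $v_{P+1},\dots,v_k$ are fixed, and there are at most $P-i$. Since both lists have length $2^{M-i}$,
$$X_i\text{ and }R_i\text{ are }\min\{M-P,\;a'+i\}\text{-flat}.\tag{5}$$
This also holds for $i=0$.

By Lemma 2, $Z_i$ is $(\min\{M-P,a'+i-1\}-7)$-flat when formed. After Step 5 its segments are identical. An offset in a segment has $m-i$ bits, and the value depends on at most the leading
$$\max\{P+5-i,\ (P+8-i)+(m-i-b)\}$$
of them. Step 6 averages over the leading $\min\{P+8,m\}-i$ bits and moves them to the end. At most $\max\{0,m-i-b\}$ leading bits remain relevant. So $Z_i$ ends $b$-flat, and it is constant if $h_i\le2^b$.

The lists $R_P$ and $X_P$ have length $2^{M-P}$, so they are $b$-flat by (5) and (F1). Hence $C_P$ is $(b-4)$-flat.

*Flatness of the concatenation.* Put $s=m-b+4$, and note that $k-P=s-2$.

- **Case $s\ge P$.** Here $2^{b-4}$ divides $h_P$. By (F2), the final list is $(b-4)$-flat.
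- **Case $1\le s<P$.** On $R_P$, and on each $X_i$ with $i\ge s$, the only fixed bits that affect the values are $v_{P+1},\dots,v_k$, and these all equal 1. So these lists share one mean, namely the mean of $y$ given $v_{P+1}=\dots=v_k=1$. Splits and merges pass this mean to $Z_{s+1},\dots,Z_P$ and $C_P$. These lists and $R_P$ end constant, because $4h_i\le2^b$ for $i>s$. They form a constant tail of length at least $4h_s$. The preceding lists have lengths divisible by $h_s=2^{b-4}$. By (F2), the final list is $(b-4)$-flat.
- **Case $s\le0$.** Here $k<P$, so no fixed bit affects the values, and every list has the global mean. Also $4h_0\le2^b$, so every list ends constant. The final list is constant.

If $a-4>M$, we are in the last case. Otherwise $b-4\ge a+P-8$. $\blacksquare$

After $r$ periods the node list is $r(P-8)$-flat. Since $r(P-8)\ge\tau$, it is constant by (F1). This proves Theorem 2. $\blacksquare$

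## Appendix D. Convergence of DmSGD

### D.1 Proof of Proposition 2

Let $\Phi$ be the product of the $t$ matrices, and $\Psi$ the product of the next $\ell-t$. Column $i$ of $\Psi$ has sum 1 and at most $2^{\ell-t}$ nonzero entries. So $\Psi_{vi}\ge2^{t-\ell}$ for some $v$. For every $j$,
$$\frac1n=(\Psi\Phi)_{vj}\ge\Psi_{vi}\Phi_{ij}\ge2^{t-\ell}\Phi_{ij}.$$
For $\ell=\tau+44$ we have $2^\ell/n<2^{45}$. $\blacksquare$

### D.2 Proof of Theorem 3

**Notations.** Let $\bar g^{(k)}$ be the average row of $\mathbf g^{(k)}$, and let $z^{(k)}=x^{(0)}-\eta\sum_{t<k}\bar g^{(t)}$. Put
$$E_k=\frac1n\sum_i\mathbb E\|x_i^{(k)}-z^{(k)}\|^2,\qquad F_k=\mathbb E\|\nabla f(z^{(k)})\|^2,\qquad U=\eta^2L^2(V\sigma^2+\ell^2\zeta^2).$$
Write $\bar E$ and $\bar F$ for the averages over $0\le k<K$.

**Descent.** Given the past, $\bar g^{(k)}$ has mean $d_k=\frac1n\sum_i\nabla f_i(x_i^{(k)})$ and variance at most $\sigma^2/n$. Also $\mathbb E\|d_k-\nabla f(z^{(k)})\|^2\le L^2E_k$. Use smoothness, the identity $2\langle x,y\rangle=\|x\|^2+\|y\|^2-\|x-y\|^2$, and $\eta L\le1$. They give
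$$\mathbb Ef(z^{(k+1)})\le\mathbb Ef(z^{(k)})-\frac\eta2F_k+\frac{\eta L^2}2E_k+\frac{\eta^2L\sigma^2}{2n}.$$
Summing over $k$ gives
$$\bar F\le\frac{2\Delta}{\eta K}+\frac{\eta L\sigma^2}{n}+L^2\bar E.\tag{6}$$

**Consensus.** Let $\Phi_{k,t}=W^{(k-1)}\cdots W^{(t)}$. Unrolling (1) gives
$$\mathbf x^{(k)}=\mathbf x^{(0)}-\eta\sum_{t<k}(1-\beta^{k-1-t})\Phi_{k,t}\,\mathbf g^{(t)},$$
with the convention $0^0=1$. The matrix with rows $x_i^{(k)}-z^{(k)}$ is therefore $-\eta\sum_{t<k}B_{k,t}\mathbf g^{(t)}$, where
$$B_{k,t}=(1-\beta^{k-1-t})(\Phi_{k,t}-J)-\beta^{k-1-t}J.$$
By Theorem 1, $\|B_{k,t}\|_2\le\omega_{k-t}$, where $\omega_j=1$ for $j<\ell$ and $\omega_j=\beta^{j-1}$ for $j\ge\ell$. Thus $\sum_{j\ge1}\omega_j\le H$. The matrices $\Phi_{k,t}-J$ and $J$ are orthogonal in the Frobenius inner product, so Proposition 2 gives
$$\frac1n\sum_{t<k}\|B_{k,t}\|_F^2\le\sum_{j\ge1}\min\{1,2^{45-j}\}+\frac1{n(1-\beta)}=V.$$

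Decompose row $i$ of $\mathbf g^{(t)}$ into four parts:
$$\big[g_i^{(t)}-\nabla f_i(x_i^{(t)})\big]+\big[\nabla f_i(z^{(t)})-\nabla f(z^{(t)})\big]+\big[\nabla f_i(x_i^{(t)})-\nabla f_i(z^{(t)})\big]+\nabla f(z^{(t)}).$$
The first parts are uncorrelated across nodes and times. The second part is annihilated by $J$, so only the terms with $k-t<\ell$ contribute. For the last two parts, use Cauchy–Schwarz with weights $\omega_{k-t}$. This yields
$$E_k\le4\eta^2\Big(V\sigma^2+\ell^2\zeta^2+H\sum_{t<k}\omega_{k-t}\,(L^2E_t+F_t)\Big).$$
Average over $k$ and use $4\eta^2L^2H^2\le1/4$. We obtain $L^2\bar E\le4U+\frac14(L^2\bar E+\bar F)$, that is,
$$L^2\bar E\le\frac{16}3U+\frac13\bar F.\tag{7}$$

**Conclusion.** Inequalities (6) and (7) give
$$\bar F\le\frac{3\Delta}{\eta K}+\frac{3\eta L\sigma^2}{2n}+8U.$$
Finally, $\mathbb E\|\nabla f(\bar x^{(k)})\|^2\le2F_k+2L^2E_k$. By (7), the average of the right side is at most
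$$\frac83\bar F+\frac{32}3U\le\frac{8\Delta}{\eta K}+\frac{4\eta L\sigma^2}{n}+32U.\qquad\blacksquare$$
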